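# Geometrically ergodic construction of decision trees using leaf-growth proposals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision tree can be searched for by a Metropolis–Hastings chain that splits or prunes one node at a time and has target proportional to exp{−risk − α · number of leaves}. Krasznahorkay [9] stated that, with uniformly chosen leaves, this chain is geometrically ergodic for α > ln 4, and asked for its rate. We show that the statement fails for every bounded risk, and that the usual uniform grow–prune samplers then converge at rate exp(−Θ(√n)). We keep the moves and the target, but choose the leaf by the leaf-growth rule of Luczak, Winkler, Caraceni and Stauffer. The new chain is geometrically ergodic, with an explicit rate, for every α > ln 4, every bounded risk and every distribution of the cuts. Among reversible chains that change the number of leaves by at most one per step, its spectral gap is optimal for constant risk, and within a factor e of optimal for risks with values in [0, 1]. For α = ln 4 and bounded risk, its distance to the target from the one-leaf tree has exact order n^{−1/4}.

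*Key Words and Phrases:* Decision trees, Metropolis–Hastings algorithm, geometric ergodicity, spectral gap, leaf-growth measure

## 1. Introduction

In supervised learning a target variable is predicted from a vector of predictors. A decision tree does this by cutting the predictor space into cells. The CART method [3] scores a tree $T$ by $R(T)+\alpha\ell(T)$, where $R$ is a risk and $\ell$ is the number of leaves. Following the Bayesian tree search of [6], Krasznahorkay [9] proposed to sample from

$$\pi_\alpha(T)\propto\exp\{-R(T)-\alpha\ell(T)\}$$

by splitting a uniformly chosen leaf or undoing the last split. The main theorem of [9], Theorem 5.1, asserts geometric ergodicity for $\alpha>\ln4$ and $0\le R\le1$. The rate is left open.

That assertion is false, so any improvement has to change the proposal probabilities. We change them and obtain, for $0\le R\le 1$, the geometric rate $1-(1-\rho)/e$, where

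$$\theta=4e^{-\alpha},\qquad \rho=\frac{2\sqrt\theta}{1+\theta}.\tag{1}$$

For bounded risk, no reversible chain that changes $\ell$ by at most one per step has a rate below $\rho$. For constant risk our chain attains $\rho$.

The closest later results concern finite sets of trees. Kim and Ročková [8] bound mixing times for dyadic trees of bounded depth. Ronen et al. [12] and Tan et al. [15] prove slow convergence in the sample size for discrete predictors. On a finite set, every irreducible aperiodic chain is geometrically ergodic. Here the risk is fixed and the size of the tree is unbounded, and we know of no earlier valid rate for grow–prune samplers in this setting.

Sections 2 and 3 define the target and the chains, and Section 4 collects tools. The main theorem is in Section 5. Section 6 treats uniformly chosen leaves and Section 7 the case $\alpha=\ln4$.

## 2. Decision trees

**Definition 2.1.** A *shape* is a finite rooted ordered tree in which every node has zero or two children. A *decision tree* is a shape with a cut $\tau\in\{1,\dots,d\}\times\mathbb R$ attached to each internal node.

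Let $|T|=\ell(T)-1$ be the number of internal nodes, and let $o$ be the one-leaf tree. *Splitting* a leaf gives it a cut and two children. A node $s$ is *prunable* if both its children are leaves, and pruning it gives the tree $T\setminus s$. The number of shapes with $k$ internal nodes is the Catalan number $b_k$, and

$$\frac{b_{k+1}}{b_k}=\frac{2(2k+1)}{k+2},\qquad b_k\asymp\frac{4^k}{(k+1)^{3/2}},\qquad\sum_{k\ge0}b_k4^{-k}=2.$$

Fix any probability distribution $\nu$ on the cuts. Let $\mu$ be the measure on decision trees that equals $\nu^{\otimes k}$ on each shape with $k$ internal nodes. A point mass $\nu$ gives the bare binary trees of [9, Section 5]. Choosing a variable uniformly and a value from its density gives the continuous case of [9, Section 6].

Adding a constant to the risk does not change the target, so we always assume $R(o)=0$.

**Definition 2.2.** A measurable function $R$ from the decision trees to $(-\infty,\infty]$ is a *risk with constant* $\Delta\in[0,\infty)$ if $R(o)=0$ and

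$$R(T)\le R(T')+\Delta\quad\text{whenever $T'$ arises from $T$ by a sequence of splits.}$$

Every bounded measurable function qualifies after subtracting its value at $o$. The $[0,1]$-valued risks of [9] have $\Delta=1$. Adding a further penalty that never decreases under splitting, even an infinite one, does not change $\Delta$. All our chains live on the trees of finite risk.

For $\alpha\ge\ln4$ the target is

$$\pi(dT)=\pi_\alpha(dT)=Z^{-1}e^{-R(T)-\alpha|T|}\mu(dT).$$

Since $R\ge-\Delta$, we have

$$1\le Z=\frac1{\pi(o)}\le2e^\Delta,\qquad\pi(|T|>K)\le2e^\Delta\theta^K.\tag{2}$$

If $R$ is bounded, then also

$$\pi(|T|=k)\asymp\theta^k(k+1)^{-3/2}.\tag{3}$$

So for bounded $R$ the target exists exactly when $\alpha\ge\ln4$. Below, $c$ and $C$ denote positive constants that may change from line to line.

## 3. The Metropolis–Hastings algorithm

To choose a leaf, walk down from the root. At a node whose left and right subtrees have $i$ and $j$ internal nodes, go left with probability

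$$w(i,j)=\frac{(i+1)(2i+1)(i+3j+3)}{(i+j+1)(i+j+2)(2i+2j+3)},$$

and right with probability $1-w(i,j)=w(j,i)$. Let $u(T,s)$ be the probability of ending at the leaf $s$.

This is the *leaf-growth measure*. Luczak and Winkler [10] proved that a rule with the following property exists. The formula is due to Caraceni and Stauffer [5], who used it to bound mixing times for structures of fixed size; see also [4, Theorem 2.4]. We include the short verification.

**Lemma 3.1** ([10], [5]). *If $|T|=k\ge1$, then*

$$\sum_{s\text{ prunable}}u(T\setminus s,s)=\frac{b_{k-1}}{b_k}=\frac{k+1}{2(2k-1)}.$$

*Hence $k$ successive splits of $o$, at leaves drawn from $u$, give a uniformly distributed shape.*

**Proof.** The case $k=1$ is clear. Otherwise let the subtrees of the root have $i$ and $j$ internal nodes, and put $N=i+j=k-1$. By induction the left subtree contributes

$$w(i-1,j)\frac{i+1}{2(2i-1)}=\frac{i(i+1)(i+3j+2)}{2N(N+1)(2N+1)}.$$

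The right-hand expression is also correct for $i=0$. The right subtree contributes the same with $i$ and $j$ exchanged. The two numerators add up to $N(N+1)(N+2)$, which proves the identity. Uniformity follows by induction on $k$. ∎

Put

$$q=\frac1{1+\theta},\qquad p_k=qe^{-\alpha}\frac{b_{k+1}}{b_k}=q\theta\,\frac{2k+1}{2k+4}.\tag{4}$$

Then $p_k\le q\theta=1-q$ and $p_0\le1/8$.

A chain that undoes its last split must remember the order of the splits. Its state is a *history* $h=(T_0,\dots,T_k)$, where $T_0=o$ and each tree arises from the previous one by a split. The current tree is $T_k$. We write $R_j=R(T_j)$, and we denote the history $(o)$ by $o$.

**Definition 3.1.** The chain $P$ moves from $h=(T_0,\dots,T_k)$ as follows.

- With probability $p_k$, it proposes to split a leaf drawn from $u(T_k,\cdot)$, using a cut drawn from $\nu$.
- If $k\ge1$, with probability $q$ it proposes to undo the last split.
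- Otherwise it stays at $h$.

A proposed tree $T'$ is accepted with probability $\min\{1,e^{R(T_k)-R(T')}\}$.

The chain $\bar P$ on the trees themselves is defined in the same way, except that a pruning proposal at a tree $T$ with $|T|=k$ selects $s$ with probability $u(T\setminus s,s)b_k/b_{k-1}$. These probabilities sum to one by Lemma 3.1.

Let $G_k$ be the law of the history produced by $k$ splits drawn from $u$ and $\nu$, and set

$$\Pi(dh)=Z^{-1}\sum_{k\ge0}b_ke^{-\alpha k-R_k}G_k(dh).$$

By Lemma 3.1, the current tree has law $\pi$ under $\Pi$.

Under $\Pi$, the moves from length $k$ to length $k+1$ have measure $Z^{-1}b_ke^{-\alpha k}p_ke^{-\max(R_k,R_{k+1})}G_{k+1}$. By (4) their reversals have the same measure. So $P$ is reversible with respect to $\Pi$, and the acceptance rule above is the Hastings rule.

Likewise, let $T'$ arise from $T$, $|T|=k$, by splitting $s$ with the cut $\tau$. For $\bar P$ started from $\pi$, this move and its reversal both have density

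$$Z^{-1}e^{-\alpha k}\,p_k\,u(T,s)\,e^{-\max(R(T),R(T'))}\tag{5}$$

with respect to $\mu(dT)\nu(d\tau)$. Thus $\bar P$ is reversible with respect to $\pi$. Projecting the moves of $P$ to the current trees also gives (5). Hence, for functions of the current tree,

$$\langle f,\bar Pf\rangle_\pi=\langle f,Pf\rangle_\Pi.\tag{6}$$

Random walks on partial constructions are a classical device; see Sinclair and Jerrum [13] and Sokal and Thomas [14].

## 4. Reversible Markov chains

Let $(\xi_n)$ be a chain with kernel $S$, reversible with respect to a probability measure $\Lambda$. We write $\|\cdot\|$ for the total variation distance, taken as a supremum over events, and $\|\cdot\|_2$ for the norm of $L^2(\Lambda)$. The Dirichlet form is

$$\mathcal E_S(f)=\langle f,(I-S)f\rangle=\tfrac12\mathbb E_\Lambda\big(f(\xi_1)-f(\xi_0)\big)^2.$$

The spectral gap is the infimum of $\mathcal E_S(f)/\operatorname{Var}f$.

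**Definition 4.1.** The chain is *geometrically ergodic with rate* $t<1$ if $\|S^n(x,\cdot)-\Lambda\|\le M(x)t^n$ for all $x$ and $n$, where $M$ is finite everywhere and $\Lambda$-integrable.

**Definition 4.2.** A *local sampler* is a reversible chain whose state determines a tree, such that this tree has law $\pi$ in equilibrium and its number of leaves changes by at most one per step.

A local sampler may use auxiliary variables, may depend on $R$, and may rearrange a tree arbitrarily. Both $P$ and $\bar P$ are local samplers.

For a state $o$ with $\Lambda(o)>0$, put

$$\sigma=\min\{n\ge0:\xi_n=o\},\qquad\zeta=\min\{n\ge1:\xi_{n-1}=\xi_n=o\}.$$

**Lemma 4.1.** *For all $x$ and all $N\ge2n$,*

$$\|S^N(x,\cdot)-\Lambda\|\le\mathbb P_x(\sigma>n)+\mathbb P_\Lambda(\zeta>n).$$

**Proof.** We have $S^{2i}(o,o)\ge\Lambda(o)$, because $\Lambda(o)S^{2i}(o,o)=\|S^i1_o\|_2^2\ge\Lambda(o)^2$. Let $j=\lfloor n/2\rfloor$, let $A$ be a measurable set, and put $a_i=\mathbb P_o(\xi_2,\xi_4,\dots,\xi_{2i}\ne o,\ \xi_{2i}\in A)$. Decomposing by the last even time spent at $o$ gives

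$$S^{2j}(o,A)=\sum_{i=0}^jS^{2i}(o,o)\,a_{j-i}\ge\Lambda(o)\sum_{i=0}^ja_{j-i}=\mathbb P_\Lambda(\xi_{2j}\in A,\ \xi_{2i}=o\text{ for some }i\le j).$$

One of two consecutive times is even, so the last probability is at least $\Lambda(A)-\mathbb P_\Lambda(\zeta>n)$. The distance to equilibrium does not increase with time. From $o$ it is therefore at most $\mathbb P_\Lambda(\zeta>n)$ at all times from $n$ on. Now apply the strong Markov property at $\sigma$. ∎

With continuous cuts every tree other than $o$ has probability zero. The next lemma turns equilibrium estimates into estimates for each starting tree.

**Lemma 4.2.** *Consider a Metropolis–Hastings chain on trees in which $\nu$ is used only to draw the cut of a proposed split. Suppose that $\mathbb P_\pi(\sigma>n)\le\delta_n$ for every choice of $\nu$. Then, for every $\nu$ and every tree $T$ of finite risk,*

$$\mathbb P_T(\sigma>n)\le C(T)(n+1)^{|T|}\delta_n,\qquad n\ge1.$$

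**Proof.** We may assume $k=|T|\ge1$. Let $\hat\nu$ be the empirical distribution of the cuts of $T$. Put $\eta=1/(n+1)$ and $\nu'=(1-\eta)\nu+\eta\hat\nu$, and mark the objects built from $\nu'$ with a prime. The kernel is affine in $\nu$, so $S'\ge(1-\eta)S$. Hence

$$\mathbb P_T(\sigma>n)\le(1-\eta)^{-n}\,\mathbb P'_T(\sigma>n)\le\frac{e\,\delta_n}{\pi'(\{T\})}.$$

By (2), $\pi'(\{T\})\ge\frac12e^{-\Delta-R(T)-\alpha k}(\eta/k)^k$. ∎

## 5. Risk function with penalty

Recall $\theta$ and $\rho$ from (1). The main result is the following.

**Theorem 5.1.** *Let $\alpha>\ln4$, let $\nu$ be arbitrary, and let $R$ be a risk with constant $\Delta$. Put*

$$r=1-e^{-\Delta}(1-\rho).$$

*(a) The chain $P$ is geometrically ergodic with rate $r$. For every history $h=(T_0,\dots,T_k)$ of finite risk and every $n$,*

$$\|P^n(h,\cdot)-\Pi\|\le e^{3\Delta/2+R(T_k)}\,\theta^{-k/2}\,r^n.$$

*In particular, the law of the current tree is within this distance of $\pi_\alpha$.*

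*(b) The chain $\bar P$ is geometrically ergodic with every rate in $(r,1)$. Both $P$ and $\bar P$ have norm at most $r$ on the centred functions in $L^2$.*

*(c) If $R$ is bounded, every local sampler has spectral gap at most $1-\rho$, and none is geometrically ergodic with a rate below $\rho$.*

For constant risk we may take $\Delta=0$, so $r=\rho$ is exactly optimal. For the risks of [9], the gap is within a factor $e$ of optimal, whatever $\alpha>\ln 4$, $d$ and $\nu$ are.

**Proof.** *The energy function.* Given numbers $0\le v_0\le v_1\le\cdots$, define

$$V(h)=v_0+\sum_{j=1}^k(v_j-v_{j-1})\,e^{\max(R_{j-1},R_j)}.$$

Since $R_0=0$ and $R_j\le R_k+\Delta$ for $j\le k$,

$$v_0\le V(h)\le e^{R_k+\Delta}v_k.\tag{7}$$

The weights in $V$ cancel the acceptance probabilities, because $\min\{1,e^{x-y}\}\,e^{\max(x,y)}=e^x$. Proposals of infinite risk are rejected and contribute nothing. So for $k\ge1$,

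$$PV(h)-V(h)\le e^{R_k}\big[p_k(v_{k+1}-v_k)-q(v_k-v_{k-1})\big].\tag{8}$$

At $o$ the same holds without the negative term. Both (7) and (8) are also valid for $\theta=1$.

Take $v_j=\theta^{-j/2}$. As $p_k\le q\theta$, the bracket in (8) is at most $-q(1-\sqrt\theta)^2v_k=-(1-\rho)v_k$. With (7) we obtain

$$PV\le rV\ \text{ away from }o,\qquad V\ge V(o)=1,\qquad PV(o)\le1+\frac{p_0}{\sqrt\theta}\le\frac98.\tag{9}$$

*The spectrum.* It is known that, for reversible chains with an atom, a drift inequality controls the spectrum; compare Baxendale [1]. We argue directly. The inequality

$$2|f(x)f(y)|\le f(x)^2\frac{V(y)}{V(x)}+f(y)^2\frac{V(x)}{V(y)},$$

reversibility and (9) give

$$\langle|f|,P|f|\rangle\le\int f^2\,\frac{PV}V\,d\Pi\le r\|f\|_2^2+\frac98\Pi(o)f(o)^2.\tag{10}$$

Applied to $f-f(o)$, this yields

$$\mathcal E_P(f)\ge(1-r)\|f-f(o)\|_2^2\ge(1-r)\operatorname{Var}f.\tag{11}$$

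For the negative part of the spectrum, (10) and $P(o,o)\ge7/8$ give

$$-\langle f,Pf\rangle\le\langle|f|,P|f|\rangle-2\Pi(o)P(o,o)f(o)^2\le r\|f\|_2^2.$$

Thus $P$ has norm at most $r$ on centred functions. By (6), this bound and the inequalities (10) and (11) hold for $\bar P$ as well.

*Part (a).* By the Cauchy–Schwarz inequality and (2),

$$\|P^n(o,\cdot)-\Pi\|\le\tfrac12\big\|P^n\big(1_o/\Pi(o)-1\big)\big\|_2\le\tfrac12\sqrt Z\,r^n\le e^{\Delta/2}r^n.$$

On $\{\sigma\le n\}$ use this bound and the strong Markov property. On $\{\sigma>n\}$ bound the distance by 1. The result is

$$\|P^n(h,\cdot)-\Pi\|\le e^{\Delta/2}\,\mathbb E_h\,r^{\,n-(n\wedge\sigma)}.\tag{12}$$

By (9), $r^{-(n\wedge\sigma)}V(\xi_{n\wedge\sigma})$ is a supermartingale and $V\ge1$. So $\mathbb E_hr^{-(n\wedge\sigma)}\le V(h)$, and (7) gives the stated bound. Its prefactor is integrable, since

$$\int e^{R_k}\theta^{-k/2}\,d\Pi\le\sum_kb_k4^{-k}\theta^{k/2}\le2.$$

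*Part (b).* By (10), the kernel $\bar P$ killed at $o$ has norm at most $r$. Hence $\mathbb P_\pi(\sigma>n)\le r^n$ for every $\nu$. Let $t\in(r,1)$. Then $M(T)=e^{\Delta/2}\mathbb E_Tt^{-\sigma}$ is integrable, and it is finite everywhere by Lemma 4.2. The proof of (12) applies to $\bar P$ and bounds its distance to $\pi$ by $M(T)t^n$.

*Part (c).* We use exponential test functions, as in the bounds of Brooks [2] and Fujiwara [7] on the essential spectrum. Let $S$ be a local sampler. Fix $z\in(\theta^{-1/2},\theta^{-1})$, and let $f_K=z^{-|k-K|}$ on the states whose tree has $k$ internal nodes.

In one step $f_K$ is multiplied by $1$, $z$ or $1/z$. Its values $x,y$ before and after the step therefore satisfy $(x-y)^2\le\frac{(z-1)^2}{1+z^2}(x^2+y^2)$. Consequently

$$\mathcal E_S(f_K)\le\frac{(z-1)^2}{1+z^2}\|f_K\|_2^2.$$

Since $f_K\le z^{k-K}$ and $z\theta<1$, (3) shows that the mean of $f_K$ is $O(z^{-K})$. Also $\|f_K\|_2^2\ge\pi(|T|=K)\ge c\,\theta^KK^{-3/2}$. As $z^2\theta>1$, it follows that $\operatorname{Var}f_K/\|f_K\|_2^2\to1$. Letting $K\to\infty$ and then $z\downarrow\theta^{-1/2}$, we get

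$$\inf_{f\text{ bounded}}\frac{\mathcal E_S(f)}{\operatorname{Var}f}\le\frac{(1-\sqrt\theta)^2}{1+\theta}=1-\rho.$$

Finally, suppose $S$ is geometrically ergodic with rate $t$. Let $f$ be bounded and centred, with $\|f\|_2=1$. Jensen's inequality for the spectral measure of $f$ gives

$$\langle f,Sf\rangle^{2n}\le\langle f,S^{2n}f\rangle\le2\|f\|_\infty^2\,t^{2n}\int M\,d\Lambda.$$

Letting $n\to\infty$ gives $\langle f,Sf\rangle\le t$. So the infimum above is at least $1-t$, and $t\ge\rho$. ∎

**Remark 5.1.** For fixed $\alpha$, the order $e^{-\Delta}$ of the gap cannot be improved over the class of risks. Take $f=1\{|T|\ge K\}$ and $R=-\Delta f$. Every local sampler has $\mathcal E_S(f)\le\pi(|T|=K-1)$, and the ratio of this bound to $\operatorname{Var}f$ tends to $e^{-\Delta}(1-\theta)/\theta$ as $K\to\infty$.

## 6. Uniformly chosen leaves

We now show that the choice of the leaf had to be changed. The first theorem needs neither reversibility nor the Markov property, and it allows any pruning and acceptance rules.

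**Theorem 6.1.** *Let $\alpha>\ln4$ and let $R$ be bounded. Consider a random sequence of trees, started from a fixed tree, in which each step splits at most one leaf and adds no other nodes. Let $\varepsilon_1\ge\varepsilon_2\ge\cdots$. Suppose that, given the past, each leaf of the current tree $T$ is split with probability at most $\varepsilon_{\ell(T)}$. Let $D_n$ be the total variation distance between the law of the $n$th tree and $\pi_\alpha$.*

*(a) If $\varepsilon_\ell\to0$, then $D_n^{1/n}\to1$.*

*(b) If $\varepsilon_\ell=1/\ell$, then $D_n\ge\exp(-2\alpha e^{1+\alpha/2}\sqrt n)$ for all large $n$.*

**Proof.** Let $H(T)$ be the depth of the leftmost leaf, and let $H_n$ be its value at time $n$. It increases only when that leaf is split, and then by one.

If $H_n\ge H_0+m$, the levels $H_0+1,\dots,H_0+m$ are first reached at times $1\le t_1<\dots<t_m\le n$. Just before $t_j$ the tree has at least $j$ leaves. Successive conditioning and a union bound over these times give

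$$\mathbb P(H_n\ge H_0+m)\le\binom nm\varepsilon_1\cdots\varepsilon_m.\tag{13}$$

On the other hand, the shape whose $H_0+m$ internal nodes all lie on the leftmost branch shows that $\pi(H\ge H_0+m)\ge ce^{-\alpha m}$, with $c$ independent of $m$. So $D_n\ge\frac c2e^{-\alpha m}$ for large $n$, provided that the right side of (13) is $o(e^{-\alpha m})$.

In case (a), take $m=\lceil\delta n\rceil$ with any $\delta\in(0,1)$. The right side of (13) is at most $2^{m/\delta}\varepsilon_1\cdots\varepsilon_m=o(e^{-\alpha m})$. Thus $\liminf D_n^{1/n}\ge e^{-\alpha\delta}$, and $\delta$ is arbitrary.

In case (b), take $m=\lceil\sqrt{2e^{\alpha+2}n}\,\rceil$. The right side of (13) is at most

$$\frac{n^m}{(m!)^2}\le\Big(\frac{e^2n}{m^2}\Big)^m\le2^{-m}e^{-\alpha m}.\qquad∎$$

The chains of [9] propose each leaf with probability $1/(\ell+1)$. Hence Theorems 5.1 and 6.1 of that paper fail for every $\alpha>\ln4$ and every bounded risk, however the deletion of the last split is interpreted. Excluding the one-leaf tree does not affect the argument. The proof in [9] asserts that the second term of its formula (4) tends to zero, whereas for constant risk that term tends to $2e^{-\alpha}$.

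The order $\sqrt n$ is correct for the usual reversible samplers.

**Definition 6.1.** A *uniform sampler* $Q$ is a Metropolis–Hastings chain on trees with target $\pi_\alpha$ and the following proposal. It splits the leaf $s$ with probability $g(T,s)$, using a cut drawn from $\nu$. It prunes the prunable node $s$ with probability $g^-(T,s)$, and otherwise it stays. These probabilities depend only on the shape and on $s$, and they satisfy

$$\frac1{2(\ell(T)+1)}\le g(T,s)\le\frac1{\ell(T)+1},\qquad g^-(T,s)\ge\frac1{2(\ell(T)+1)}.$$

One example uses the grow and prune moves of [6]: toss a fair coin to select the type of move, then pick a node uniformly. Another gives equal probability to all leaves and prunable nodes. In both, $o$ is proposed for splitting with probability $1/2$.

**Theorem 6.2.** *Let $\alpha>\ln4$ and let $R$ be a bounded risk with constant $\Delta$. There are $c_1,c_2>0$, depending only on $\alpha$ and $\Delta$, such that for every $\nu$, every uniform sampler $Q$ and every tree $T$,*

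$$e^{-c_1\sqrt n}\le\|Q^n(T,\cdot)-\pi_\alpha\|\le e^{-c_2\sqrt n}\qquad\text{for all large }n.$$

**Proof.** The lower bound is Theorem 6.1(b). For the upper bound we compare $Q$ with $\bar P$ on $B=\{|T|\le K\}$, $K\ge1$. This kind of truncation is familiar from weak Poincaré inequalities [11]. The constants $c$ and $C$ below depend only on $\alpha$ and $\Delta$.

For $Q$, the density corresponding to (5) is

$$Z^{-1}e^{-\alpha k}\min\big\{g(T,s)e^{-R(T)},\ e^{-\alpha}g^-(T',s)e^{-R(T')}\big\}\ \ge\ Z^{-1}e^{-\alpha k}\,\frac{e^{-\alpha}}{2(k+3)}\,e^{-\max(R(T),R(T'))}.$$

Since $p_ku(T,s)\le4e^{-\alpha}$, for moves inside $B$ this is at least (5) divided by $8(K+2)$.

Apply (11) for $\bar P$ to the risk that equals $R$ on $B$ and $\infty$ elsewhere. It has the same constant $\Delta$, and the normalizing constants on the two sides cancel. We obtain

$$\int_B(f-f(o))^2\,d\pi\le\frac{8(K+2)}{1-r}\,\mathcal E_Q(f).$$

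Let $Q_0$ be the kernel $Q$ with the transition $o\to o$ removed. We have $Q(o,o)\ge1/2$, so $\pi(o)Q(o,o)\ge e^{-\Delta}/4$ by (2). For $f$ vanishing outside $B$ it follows that

$$\begin{aligned}\|f\|_2^2&\le2\int_B(f-f(o))^2\,d\pi+2f(o)^2\\&\le CK\big[\mathcal E_Q(f)+\pi(o)Q(o,o)f(o)^2\big]=CK\,\langle f,(I-Q_0)f\rangle.\end{aligned}$$

The restriction of $Q_0$ to $B$ is self-adjoint, and $|\langle f,Q_0f\rangle|\le\langle|f|,Q_0|f|\rangle$. Its norm is therefore at most $1-1/(CK)$. Treating separately the paths that visit the complement of $B$, and using (2), we get

$$\mathbb P_\pi(\zeta>n)\le2e^\Delta(n+1)\theta^K+e^{-n/(CK)}.$$

With $K=\lceil\sqrt n\rceil$ this is at most $Ce^{-c\sqrt n}$, for every $\nu$. Since $\sigma\le\zeta$, Lemma 4.2 gives $\mathbb P_T(\sigma>n)\le C(T)(n+1)^{|T|}e^{-c\sqrt n}$. Lemma 4.1 now yields the upper bound with any $c_2<c/\sqrt2$. ∎

## 7. The critical penalty

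For bounded risk the target also exists at $\alpha=\ln4$, a value excluded in [9]. Geometric convergence is then impossible for local samplers, but $P$ still has the best order.

**Theorem 7.1.** *Let $\alpha=\ln4$ and let $R$ be bounded. For every history $h$ with $k$ splits and all $n\ge1$,*

$$\|P^n(h,\cdot)-\Pi\|\le C\big(n^{-1/4}+k^2/n\big).$$

*Conversely, let $S$ be a local sampler with stationary law $\Lambda$, and let $\Lambda(\{x\})>0$. Then $\|S^n(x,\cdot)-\Lambda\|\ge c\,n^{-1/4}$ for all $n\ge1$, with $c>0$ independent of $n$.*

**Proof.** Use the energy function with $v_j=j(j+3)/2$. Now $q=1/2$, and the bracket in (8) equals

$$\frac{2k+1}4-\frac{k+1}2=-\frac14.$$

So $PV-V\le-e^{-\Delta}/4$ away from $o$. Optional stopping and (7) give $\mathbb E_h\sigma\le4e^\Delta V(h)\le Ck^2$.

By Kac's formula, the excursions from $o$ have mean length $1/\Pi(o)$. Each has length one with probability at least $7/8$, so $\mathbb E_o\zeta<\infty$ by Wald's identity. Therefore $\mathbb E_h\zeta=\mathbb E_h\sigma+\mathbb E_o\zeta\le C(k+1)^2$. Markov's inequality and (3) give

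$$\mathbb P_h(\sigma>n)\le\frac{Ck^2}n,\qquad\mathbb P_\Pi(\zeta>n)\le C\sum_{j\ge1}j^{-3/2}\min\Big\{1,\frac{j^2}n\Big\}\le Cn^{-1/4}.$$

The upper bound follows from Lemma 4.1.

For the lower bound, let $K$ be an integer larger than the number of internal nodes of the tree of $x$. Put $f=\min\{1,(|T|/K-1)^+\}$, so that $f(x)=0$. A step changes $f$ by at most $1/K$, and only if it starts from $|T|\ge K$. By (3), $\mathcal E_S(f)\le CK^{-5/2}$. Since $1-t^n\le n(1-t)$ on $[-1,1]$, the spectral theorem gives

$$\Lambda(\{x\})\,S^n\big(x,\{|T|\ge2K\}\big)\le\mathbb E_\Lambda\big(f(\xi_n)-f(\xi_0)\big)^2=2\langle f,(I-S^n)f\rangle\le CnK^{-5/2}.$$

As $\pi(|T|\ge2K)\ge cK^{-1/2}$, the distance to equilibrium is at least

$$K^{-1/2}\Big(c-\frac{Cn}{\Lambda(\{x\})K^2}\Big).$$

Take $K=\lceil A\sqrt n\rceil$ with a sufficiently large constant $A$. ∎

## 8. Discussion

With a uniform choice of the leaf, a prescribed branch of depth $m$ needs at least of order $m^2$ steps to grow, although for bounded risk its equilibrium probability is only exponentially small in $m$. This prevents geometric ergodicity. The leaf-growth rule removes the obstacle for all $\alpha>\ln4$. If subtree sizes are stored, drawing the leaf costs one descent from the root.

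Our gap is exactly optimal for constant risk. For other bounded risks we have proved optimality only up to the factor $e^\Delta$. When $R$ is a negative log-likelihood, $\Delta$ may grow with the sample size, so the results do not give rapid mixing in the sample size. By Remark 5.1, that would require further assumptions on the risk. We have also not determined the constant in the exponent of Theorem 6.2.
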